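# A SHORT CONVERGENCE PROOF, WITH A CORRECTED LIMIT, FOR JEONG'S ALGORITHM FOR SYSTEMS OF GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that Jeong's two-step retraction algorithm converges strongly in a real 2-uniformly smooth Banach space, under his conditions on the operators and parameters. The limit is the unique solution of a pair of fixed point equations, and uniform convexity is not needed. Jeong's theorem also identifies the limit with the solution of a variational system tested on sets $g_1(C)$ and $g_2(C)$. An example on the real line shows that this identification is false in general. We prove it when both sets contain the constraint set $C$, and also when both lie in $C$ and the variational system has only one solution.

*Mathematics Subject Classification:* 47J25, 49J40.

*Key words and phrases:* Accretive mapping; Contraction; Relaxed cocoercive mapping; Sunny nonexpansive retraction; Variational inequality.

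## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real 2-uniformly smooth Banach space $E$, $J$ is the normalized duality mapping, and $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. Given $A_i,g_i:C\to E$ and $\rho_i>0$ for $i=1,2$, Jeong [4] asked for a pair $(x^*,y^*)\in C\times C$ with

$$
\begin{cases}
\langle \rho_1A_1(y^*)+x^*-g_1(y^*),\,J(g_1(x)-x^*)\rangle\ge0, & \forall x\in C,\\
\langle \rho_2A_2(x^*)+y^*-g_2(x^*),\,J(g_2(x)-y^*)\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.1}
$$

(He writes $\rho,\eta$ for $\rho_1,\rho_2$.) In a Hilbert space, with $g_1=g_2=I$, this is the system of Ceng, Wang and Yao [3]:

$$
\begin{cases}
\langle \rho_1A_1(y^*)+x^*-y^*,\,x-x^*\rangle\ge0, & \forall x\in C,\\
\langle \rho_2A_2(x^*)+y^*-x^*,\,x-y^*\rangle\ge0, & \forall x\in C.
\end{cases}\tag{1.2}
$$

The case $A_1=A_2$ of (1.2) is due to Verma [9].

Put $T_i=Q_C\circ(g_i-\rho_iA_i):C\to C$. Starting from any $x_0,y_0\in C$, Jeong's algorithm is

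$$
x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_1y_n,\qquad y_{n+1}=T_2x_{n+1}.\tag{1.3}
$$

His main result [4, Theorem 3.2] gives conditions under which (1.3) is asserted to converge to the solution of (1.1). Its proof uses (1.1) only through the equations

$$
x^*=T_1y^*,\qquad y^*=T_2x^*,\tag{1.4}
$$

which [4, Theorem 3.1] claims are equivalent to (1.1).

That equivalence can fail, because (1.1) is tested on $g_i(C)$ while $Q_C$ retracts onto $C$. In fact, **the main theorem of [4] is false as printed**, even when (1.1) has exactly one solution (Example 3.1). We prove convergence to the solution of (1.4) with no added hypothesis and for the whole parameter range of [4]. It follows that the printed conclusion holds for a solution of (1.1) exactly when that solution satisfies (1.4). Thus every instance in which the printed conclusion is true is covered.

The proof in [4] quotes lemmas of Xu [11], Reich [6] and Weng [10], expands four squared norms along the iterates, and couples two error bounds. Here a single estimate of Lipschitz constants shows that each $T_i$ is a contraction, and a single recursion gives convergence with a rate. Weng's lemma is not needed, and the facts of Xu and Reich that we use are proved in a few lines each. Banach's contraction principle serves only to show that (1.4) has a solution, whereas [4] assumes that a solution exists.

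The gain is one of economy, and the ingredients are known. The comparison of both $g_i$ and $\rho_iA_i$ with the identity is taken from [4]. Passing to a composite mapping is the device of [3], and it turns (1.3) into Mann's iteration [5]. Yao, Liou and Kang [12] treated the algorithm for $g_i=I$ and strongly accretive $A_i$. The estimate for $I-\rho A$ appears in Cai and Bu [2]. The closest earlier simplifications are those of Saeidi [7] and of Soori, O'Regan and Agarwal [8], who observed that related results on relaxed cocoercive mappings really concern contractions. Neither of those two papers treats the mappings $g_i$.

Section 2 contains the definitions and two elementary inequalities. Section 3 relates (1.1) to (1.4), proves the convergence theorem and gives the counterexample.

## 2. Preliminaries

That $E$ is *2-uniformly smooth* means that, for some $c>0$,

$$
\|u+v\|+\|u-v\|\le 2+2c\|v\|^2\qquad\text{whenever }\|u\|=1,\ v\in E.
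$$

In such a space $J(u)$ is the unique functional satisfying $\langle u,J(u)\rangle=\|u\|^2=\|J(u)\|^2$. In particular, $J(tu)=tJ(u)$ for real $t$.

That $Q_C:E\to C$ is a *sunny nonexpansive retraction* means that it fixes each point of $C$, is 1-Lipschitz, and satisfies $Q_C(Q_Cz+t(z-Q_Cz))=Q_Cz$ for all $z\in E$ and $t\ge0$.

**Definition 2.1.** Let $r,\omega,\xi>0$. A mapping $F:C\to E$ is

(i) *$r$-strongly accretive* if, for all $x,y\in C$,
$$\langle Fx-Fy,J(x-y)\rangle\ge r\|x-y\|^2;$$

(ii) *$(\omega,\xi)$-relaxed cocoercive* if, for all $x,y\in C$,
$$\langle Fx-Fy,J(x-y)\rangle\ge\xi\|x-y\|^2-\omega\|Fx-Fy\|^2.$$

We write $L(F)$ for the least Lipschitz constant of $F$ on $C$. The triangle inequality gives $L(F-G)\le L(F)+L(G)$.

The first lemma is Xu's inequality [11].

**Lemma 2.1.** *There is $\kappa>0$ such that*

$$
\|u+v\|^2\le\|u\|^2+2\langle v,J(u)\rangle+\kappa\|v\|^2,\qquad\forall u,v\in E.\tag{2.1}
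$$

*Proof.* We show that $\kappa=1+4c$ works. The case $u=0$ is clear, so by scaling let $\|u\|=1$. Put $h=\|u+v\|-1$, so that $|h|\le\|v\|$. Since $\|u-v\|\ge1-\langle v,J(u)\rangle$, smoothness gives $h\le\langle v,J(u)\rangle+2c\|v\|^2$. Insert these two bounds in $\|u+v\|^2=1+2h+h^2$. ∎

From now on $\kappa$ is **any** constant for which (2.1) holds, the least one included. The 2-uniformly smooth constant $K$ of [4] is the constant in (2.1) with the normalization $\kappa=2K^2$. In a Hilbert space one can take $\kappa=1$.

The second lemma goes back to Bruck [1] and Reich [6]. We give the usual first-variation argument.

**Lemma 2.2.** *If $z\in E$ and $q=Q_Cz$, then $\langle q-z,J(v-q)\rangle\ge0$ for all $v\in C$.*

*Proof.* For $t>0$, the retraction fixes $v$ and sends $q+t(z-q)$ to $q$. Hence $\|v-q\|\le\|v-q+t(q-z)\|$. Squaring and using (2.1), we get
$$0\le2\langle q-z,J(v-q)\rangle+\kappa t\|q-z\|^2.$$
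Let $t\to0$. ∎

## 3. Main results

We begin with a correct replacement for [4, Theorem 3.1] in our setting. It is needed only to interpret the limit of the algorithm.

**Theorem 3.1.** *Let $A_i,g_i:C\to E$ be arbitrary mappings.*

(i) *If $C\subset g_i(C)$ for $i=1,2$, every solution of (1.1) solves (1.4).*

(ii) *If $g_i(C)\subset C$ for $i=1,2$, every solution of (1.4) solves (1.1).*

(iii) *With no condition on the ranges, (1.4) is equivalent to the system obtained from (1.1) by replacing the test vectors $g_1(x)$ and $g_2(x)$ with $x$.*

*Proof.* Put $z=g_1(y^*)-\rho_1A_1(y^*)$ and $q=Q_Cz=T_1y^*$. The first variational inequality reads
$$\langle x^*-z,J(v-x^*)\rangle\ge0,\qquad\forall v\in D,$$
where $D=g_1(C)$ in (i) and (ii), and $D=C$ in (iii). If $D\subset C$ and $x^*=q$, it holds by Lemma 2.2.

Conversely, suppose that it holds and that $C\subset D$. Take $v=q$ and add the inequality $\langle z-q,J(q-x^*)\rangle\ge0$ given by Lemma 2.2. The sum is $-\|q-x^*\|^2\ge0$, so $x^*=q$. The second variational inequality is treated in the same way. ∎

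With $\kappa=2K^2$, conditions (3.1) and (3.2) below are exactly conditions (3.3)–(3.6) of [4].

**Theorem 3.2.** *Let $E$ be a real 2-uniformly smooth Banach space, with $\kappa$ as in (2.1), and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto a nonempty closed convex set $C$. For $i=1,2$, let $A_i:C\to E$ be $(\omega_i,\xi_i)$-relaxed cocoercive and $\mu_i$-Lipschitz, and let $g_i:C\to E$ be $r_i$-strongly accretive and $\lambda_i$-Lipschitz. Put*
$$d_i=\xi_i-\omega_i\mu_i^2,\qquad m_i=\sqrt{1-2r_i+\kappa\lambda_i^2},$$
*and assume that*

$$
m_i<1,\qquad d_i>\mu_i\sqrt{\kappa m_i(2-m_i)},\tag{3.1}
$$

$$
\left|\rho_i-\frac{d_i}{\kappa\mu_i^2}\right|<\frac{\sqrt{d_i^2-\kappa\mu_i^2m_i(2-m_i)}}{\kappa\mu_i^2}.\tag{3.2}
$$

*Let $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$. Then:*

(a) *System (1.4) has exactly one solution $(\bar x,\bar y)$. For all $x_0,y_0\in C$, the sequences (1.3) converge strongly to $\bar x$ and $\bar y$.*

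(b) *They converge to a given solution of (1.1) if and only if it satisfies (1.4). This is automatic if $C\subset g_i(C)$ for both $i$. It is also automatic if $g_i(C)\subset C$ for both $i$ and (1.1) has only one solution.*

*Proof.* We may assume that $C$ has more than one point. If $F:C\to E$ is $a$-strongly accretive and $b$-Lipschitz, then (2.1) with $u=x-y$ and $v=Fy-Fx$ gives

$$
L(I-F)^2\le1-2a+\kappa b^2.\tag{3.3}
$$

For $F=g_i$ this says that $L(I-g_i)\le m_i$. By Definition 2.1(ii) and the Lipschitz bound on $A_i$, the mapping $\rho_iA_i$ is $\rho_id_i$-strongly accretive, so (3.3) also gives

$$
L(I-\rho_iA_i)^2\le1-2\rho_id_i+\kappa\rho_i^2\mu_i^2<(1-m_i)^2.
$$

The last inequality is (3.2), squared and multiplied by $\kappa\mu_i^2$. As $Q_C$ is nonexpansive and $m_i<1$,

$$
L(T_i)\le L(g_i-\rho_iA_i)\le L(I-\rho_iA_i)+L(I-g_i)<(1-m_i)+m_i=1.
$$

Thus $T=T_1T_2$ has Lipschitz constant $\theta<1$. A contraction of a nonempty complete metric space has exactly one fixed point; call that of $T$ $\bar x$. With $\bar y=T_2\bar x$, this gives the only solution of (1.4).

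For $n\ge1$ we have $y_n=T_2x_n$, and so $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$. Hence
$$\|x_{n+1}-\bar x\|\le\bigl(1-(1-\theta)\alpha_n\bigr)\|x_n-\bar x\|.$$
Since $1-s\le e^{-s}$, we conclude that

$$
\|y_n-\bar y\|\le\|x_n-\bar x\|\le\|x_1-\bar x\|\exp\Bigl(-(1-\theta)\sum_{k=1}^{n-1}\alpha_k\Bigr)\longrightarrow0.
$$

This proves (a). Part (b) follows from (a) and Theorem 3.1(i), (ii). ∎

**Remark 3.1.** By Theorem 3.1(iii), if the test vectors $g_i(x)$ in (1.1) are replaced with $x$, then [4, Theorem 3.2] holds as stated, with no condition on the ranges of the $g_i$. Its assumptions of uniform convexity and of the existence of a solution can then be dropped. For (1.1) as it stands, the next example shows that a qualification such as the one in (b) is unavoidable.

**Example 3.1.** Let $E=\mathbb R$, $\kappa=1$ and $C=[0,1]$, with $Q_C$ the metric projection. Take $\rho_1=\rho_2=1$ and

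$$
g_1(x)=g_2(x)=A_1(x)=x+2,\qquad A_2(x)=\frac{3x+1}{2}.
$$

We may choose
$$r_i=\lambda_i=1,\qquad\omega_i=\tfrac19,\qquad\xi_1=\mu_1=1,\qquad\xi_2=\mu_2=\tfrac32.$$
Then $m_i=0$, $d_1=\frac89$ and $d_2=\frac54$, so (3.1) holds. Condition (3.2) becomes $\frac19<\frac89$ for $i=1$ and $\frac49<\frac59$ for $i=2$.

Since $g_i(x)-p>0$ for all $x,p\in C$, system (1.1) reduces to
$$x^*\ge0,\qquad x^*+2y^*\ge3.$$
Its only solution in $C\times C$ is $(1,1)$. Thus all the hypotheses of [4, Theorem 3.2] are met.

However, $T_1x=0$ and $T_2x=Q_C\bigl(\frac{3-x}{2}\bigr)=1$ for every $x\in C$. For every starting point and every admissible $\{\alpha_n\}$, the algorithm therefore converges to $(0,1)$, which does not solve (1.1).

The Hilbert space result [4, Corollary 3.2] needs no correction. We recover it together with existence and uniqueness.

**Corollary 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space, with metric projection $P_C$. For $i=1,2$, let $A_i$ be $(\omega_i,\xi_i)$-relaxed cocoercive and $\mu_i$-Lipschitz on $C$, and let*
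$$0<\rho_i<\frac{2(\xi_i-\omega_i\mu_i^2)}{\mu_i^2}.$$
*Then (1.2) has exactly one solution. If $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$, the iteration (1.3) with $T_i=P_C(I-\rho_iA_i)$ converges strongly to it.*

*Proof.* Apply Theorem 3.2(a) with $Q_C=P_C$, $g_i=I$ and $\kappa=r_i=\lambda_i=1$, so that $m_i=0$. By Theorem 3.1(iii), systems (1.2) and (1.4) are equivalent. ∎

## References

[1] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. **47** (1973), 341–355.

[2] G. Cai and S. Bu, *Strong convergence theorems based on a new modified extragradient method for variational inequality problems and fixed point problems in Banach spaces*, Comput. Math. Appl. **62** (2011), 2567–2579.

[3] L. C. Ceng, C. Y. Wang and J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Meth. Oper. Res. **67** (2008), 375–390.

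[4] J. U. Jeong, *Convergence of an iterative algorithm for systems of generalized variational inequalities*, Korean J. Math. **21** (2013), 213–222.

[5] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[6] S. Reich, *Asymptotic behavior of contractions in Banach spaces*, J. Math. Anal. Appl. **44** (1973), 57–70.

[7] S. Saeidi, *Comments on relaxed $(\gamma,r)$-cocoercive mappings*, arXiv:0909.4291 (2009).

[8] E. Soori, D. O'Regan and R. P. Agarwal, *A simple proof for Imnang's algorithms*, arXiv:1907.08648 (2019).

[9] R. U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res. **3** (1999), 65–68.

[10] X. L. Weng, *Fixed point iteration for local strictly pseudocontractive mapping*, Proc. Amer. Math. Soc. **113** (1991), 727–731.

[11] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.

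[12] Y. Yao, Y. C. Liou and S. M. Kang, *Two-step projection methods for a system of variational inequality problems in Banach spaces*, J. Global Optim. **55** (2013), 801–811.
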